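\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\fin}{\hfill$\triangleleft$}

\def\BR{\mathbb{R}}\def\BE{\mathbb{E}}\def\BP{\mathbb{P}}
\def\CH{\mathcal{H}}\def\CK{\mathcal{K}}\def\CT{\mathcal{T}}\def\CU{\mathcal{U}}
\def\mA{\mathbf{A}}\def\mE{\mathbf{E}}\def\mF{\mathbf{F}}\def\mI{\mathbf{I}}
\def\mJ{\mathbf{J}}\def\mK{\mathbf{K}}\def\mL{\mathbf{L}}\def\mM{\mathbf{M}}
\def\mQ{\mathbf{Q}}\def\mS{\mathbf{S}}\def\mZ{\mathbf{Z}}
\def\tQ{\widetilde{\mQ}}\def\tM{\widetilde{\mM}}
\def\tT{\widetilde{T}}\def\tP{\widetilde{P}}
\def\va{\boldsymbol{a}}\def\vb{\boldsymbol{b}}\def\vc{\boldsymbol{c}}
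\def\vd{\boldsymbol{d}}\def\ve{\boldsymbol{e}}\def\vf{\boldsymbol{f}}
\def\vg{\boldsymbol{g}}\def\vh{\boldsymbol{h}}\def\vq{\boldsymbol{q}}
\def\vr{\boldsymbol{r}}\def\vs{\boldsymbol{s}}\def\vt{\boldsymbol{t}}
\def\vu{\boldsymbol{u}}\def\vv{\boldsymbol{v}}\def\vx{\boldsymbol{x}}
\def\vy{\boldsymbol{y}}\def\val{\boldsymbol{\alpha}}\def\vsi{\boldsymbol{\sigma}}
\def\eps{\varepsilon}\def\ii{\mathrm{i}}
\def\acc{\mathfrak{a}_{\infty}}\def\slow{\mathfrak{s}}\def\Slow{\mathfrak{S}}
\DeclareMathOperator{\vspan}{span}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spr}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Rescaling and slowdown of coordinate descent\\ for convex quadratic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
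We ask how much the optimal rescaling of the iterates can slow down exact
coordinate descent on a convex quadratic map in $N$ variables. From a given
point, a rescaled step gains at least as much as a plain step, and the known
bounds suggest that nothing can be lost. We compare the actual asymptotic
rates of the two methods, instance by instance and up to null sets, and find
that the answer depends on the selection rule. For gradient-based rules, the
slowdown is unbounded as soon as $N\geqslant3$. For the cyclic rule, its worst
value is of order $N^{3}$. For the symmetric cyclic rule, its worst value lies
between $N-2$ and $N$. For randomised rules, there is no slowdown in mean
square, and rescaling strictly improves the rate for every irreducible matrix
of rank at least two. All the lower bounds hold on open sets of instances,
with initialisation at the origin.
\end{abstract}

\tableofcontents

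\section{Introduction}
\label{sec:Intro}
Exact coordinate descent (CD) minimises a convex quadratic map
$D:\BR^{N}\to\BR$ by optimising one variable at a time. Its speed depends on
the rule that selects the variable, and gradient-based, cyclic and randomised
rules each have their own theory (see e.g.\ \cite{Nutini,SunYe,LeventhalLewis}).

An inexpensive modification is to optimise the scale of the iterate together
with the selected variable. Building on \cite{HG}, Zverovich, Hutchings and
Gauthier \cite{ZHG} describe this as CD for the \emph{relaxed map}
\[
R(\vx)=\min_{s\geqslant0}D(s\vx),\quad\vx\in\BR^{N}.
\]
For gradient-based rules, they improve the usual bound on the asymptotic rate
by an \emph{acceleration term} $\acc\geqslant1$. They report that, in their
investigations, minimising $R$ was at worst comparable to minimising $D$, and
they ask what becomes of the acceleration under randomised rules.

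Other results point the same way. Rusu \cite{Rusu} studies the same update,
notes that each step dominates a plain step from the same point, and proves
linear convergence for randomised selection. For batch-normalised gradient
descent, Cai, Li and Shen \cite{CLS} show by eigenvalue interlacing that
scale invariance can only improve the local condition number. In greedy
approximation, rescaled algorithms attain an optimal worst-case rate
\cite{Temlyakov,Petrova} that the plain algorithm misses \cite{KS}. None of
this compares the two CDs on a given problem, since their iterates part after
the first step and an upper bound need not be attained.

In this work, we make that comparison and ask how much can be lost by
rescaling. We measure the \emph{slowdown} by the ratio between the fractions
of $D$ and of $R$ that are asymptotically removed by $N$ iterations. Its
essential supremum $\Slow_{N}$ over all instances is as follows.
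\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Worst slowdown & \\
\midrule
gradient-based & $\Slow_{N}=\infty$ for $N\geqslant3$ & Theorem~\ref{thm:Greedy}\\
cyclic & $\Slow_{N}=\Theta(N^{3})$ & Theorem~\ref{thm:Cyclic}\\
symmetric cyclic & $N-2\leqslant\Slow_{N}\leqslant N$ & Theorem~\ref{thm:Sym}\\
uniformly randomised & $\Slow_{N}=1$ & Corollary~\ref{cor:Random}\\
\bottomrule
\end{tabular}
\end{center}
The first line concerns the algorithms of \cite{ZHG} themselves, and the
slowdown remains unbounded on instances where $\acc$ is arbitrarily large.
Under randomised rules, in contrast, $\acc$ does certify a gain between the
true rates (see Theorem~\ref{thm:Random}).

Section~\ref{sec:Frame} fixes the notations. Gradient-based, periodic and
randomised rules are treated in Sections~\ref{sec:Greedy}, \ref{sec:Periodic}
and \ref{sec:Random}, which can be read independently.
Section~\ref{sec:Discussion} discusses the scope of the results, and a
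perturbation argument is deferred to Appendix~\ref{sec:App}.

\section{Framework and notations}
\label{sec:Frame}
We write $[N]=\{1,\ldots,N\}$, and $\{\ve_{i}\}_{i\in[N]}$ for the canonical
basis of $\BR^{N}$. The identity and all-ones matrices are $\mI$ and $\mJ$,
and $\spr$ denotes the spectral radius.

\paragraph{\normalfont\itshape Instances.}
An \emph{instance} is a pair $(\mQ,\vc)$, where $\mQ\in\BR^{N\times N}$ is
symmetric positive-semidefinite, with positive diagonal and rank at least two,
and $\vc=\mQ\val\neq0$. As in \cite{ZHG}, we endow the column space $\CH$ of
$\mQ$ with the inner product $\langle\vh,\vg\rangle=\vh^{T}\mQ^{\dag}\vg$.
Unless otherwise indicated, norms, distances and orthogonality refer to $\CH$.
The \emph{coordinate potentials} $\va_{i}=\mQ\ve_{i}$ verify
$\langle\va_{i},\vh\rangle=h_{i}$, $\vh\in\CH$, and the quadratic map is
$D(\vx)=\|\vc-\mQ\vx\|^{2}$. The acceleration term of \cite{ZHG} is
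\[
\acc=\min_{i\in[N]}\big(1-c_{i}^{2}/(\mQ_{i,i}\|\vc\|^{2})\big)^{-1}\in[1,\infty).
\]

\paragraph{\normalfont\itshape The two descents.}
Both descents start at the origin. From $\vx$ and with coordinate $i$, the
\emph{CD for $D$} minimises $D$ over $\vx+\BR\ve_{i}$, and the \emph{CD for
$R$} minimises $D$ over $\vspan\{\vx,\ve_{i}\}$. The latter is the optimally
rescaled form of the line search of \cite[Theorem~3.2]{ZHG}, and it is the
exact update of \cite{Rusu}.

Let $P_{i}$ and $P_{i}(\vh)$ be the orthogonal projections of $\CH$ onto
$\va_{i}^{\perp}$ and $\{\va_{i},\vh\}^{\perp}$. With $\vh=\mQ\vx$, the
residual $\vr=\vc-\vh$ is updated by
\begin{equation}\label{eq:Updates}
\vr\mapsto P_{i}\vr\ \text{ for $D$},\qquad
\vr\mapsto P_{i}(\vh)\vc=P_{i}(\vh)\vr\ \text{ for $R$}.
\end{equation}
We denote by $D_{k}$ and $R_{k}$ the squared norms of the residuals after $k$
iterations; both sequences are non-increasing. In the CD for $R$ we always
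have $\vr\perp\vh$. If $\vh\notin\BR\va_{i}$, the step lowers $\|\vr\|^{2}$ by
\begin{equation}\label{eq:Gain}
\frac{r_{i}^{2}}{\mQ_{i,i}}\,\frac{\|\vh\|^{2}}{\dist(\vh,\BR\va_{i})^{2}}
\end{equation}
(see \cite[Lemma~3.3]{ZHG}). In all cases, it lowers $\|\vr\|^{2}$ by at least
$r_{i}^{2}/\mQ_{i,i}$.

\paragraph{\normalfont\itshape Selection rules.}
In the \emph{gradient-based} setting, the CD for $D$ selects a maximiser of
$r_{i}^{2}/\mQ_{i,i}$. The CD for $R$ either does the same ($\CH$ rule) or
maximises its own improvement (BI rule). These are the algorithms of
\cite{ZHG}, initialised as in Remark~4.3 of that paper; the tie-breaking
convention will play no role. The \emph{cyclic} rule repeats $1,\ldots,N$, and
the \emph{symmetric} rule repeats $1,\ldots,N,N,\ldots,1$. A \emph{randomised}
rule draws independent coordinates with probabilities $p_{i}>0$.

All these descents are invariant under positive diagonal changes of variables.
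We may therefore assume that $\mQ$ has unit diagonal when convenient.

\paragraph{\normalfont\itshape Slowdown.}
For a given rule, we set
\[
\varrho_{D}=\limsup_{k\to\infty}(\BE D_{k})^{1/k},\quad
\varrho_{R}=\limsup_{k\to\infty}(\BE R_{k})^{1/k},\quad
\slow=\frac{1-\varrho_{D}^{N}}{1-\varrho_{R}^{N}},\quad
\Slow_{N}=\esssup_{(\mQ,\vc)}\slow.
\]
The expectations matter only for randomised rules. The essential supremum is
taken for the Lebesgue measure on positive-definite instances, so that
exceptional right-hand sides are disregarded. If $\slow\geqslant1$, then
$\log\varrho_{D}/\log\varrho_{R}\geqslant\slow$; the CD for $R$ then needs
asymptotically at least $\slow$ times as many iterations per digit of accuracy.

\section{Slowdown under gradient-based rules}
\label{sec:Greedy}
In this section, $N\geqslant3$ and $n=N-1$. We consider matrices whose first
$n$ columns are nearly equal. For $0<\theta\leqslant1/(4n)$ and
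$0<\eps\leqslant\theta/300$, let $\CU_{\theta,\eps}$ be the set of instances
$(\mQ,\mQ\val)$ with
\[
\mQ=\begin{pmatrix}\vq\vq^{T}+\mS&\vq\\ \vq^{T}&1\end{pmatrix},\qquad
\mS=\theta\mJ+\eps\mI+\mE,\qquad q_{i}=(1-\mS_{i,i})^{1/2},
\]
where $\mE$ is symmetric with $|\mE_{i,j}|<\eps/(4n)$, and where $\val$ has
positive entries and verifies
\[
2A<\alpha_{N}<3A,\quad\text{with }A=\alpha_{1}+\cdots+\alpha_{n}.
\]
This set is open among instances with unit diagonal, so its images under
diagonal changes of variables form an open set of instances.

\begin{theorem}\label{thm:Greedy}
On $\CU_{\theta,\eps}$, we have $\acc\geqslant1/(2\theta)$. For the
gradient-based rules ($\CH$ or BI) and all $k\geqslant2$,
\[
D_{k}\leqslant2(1-\theta)^{k-2}D_{1}
\quad\text{and}\quad
R_{k}\geqslant\frac{3\eps}{4}\Big(1-\frac{240\,\eps}{\theta}\Big)^{k-2}
\min_{j\in[n]}\alpha_{j}^{2}.
\]
In particular, $\slow\geqslant\theta^{2}/(240N\eps)$ on $\CU_{\theta,\eps}$,
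and $\Slow_{N}=\infty$.
\end{theorem}

The proof uses two lemmas. The first describes the geometry of the instances,
and the second gives an invariant of the CD for $D$.

\begin{lemma}\label{lem:Geometry}
On $\CU_{\theta,\eps}$, the following assertions hold for $i$ and $j\in[n]$.
\begin{enumerate}
\item[(i)] $\mS\succeq\theta\mJ+\frac34\eps\mI$,
$\theta\leqslant\mS_{i,i}\leqslant2\theta$, and $q_{i}\geqslant1/2$.
\item[(ii)] $\|\va_{i}-\va_{j}\|^{2}=2(1-\mQ_{i,j})\leqslant3\eps$.
\item[(iii)] $c_{N}>c_{i}>0$, and $\acc\geqslant1/(2\theta)$.
\item[(iv)] $\dist(\vc,\BR\va_{l})\geqslant\sqrt{\theta}A$ for all $l\in[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectral norm of $\mE$ is at most $\eps/4$, which gives (i); in
particular, $\mQ$ is positive-definite. As $q_{i}+q_{j}\geqslant1$, we have
$|q_{i}-q_{j}|\leqslant|\mS_{i,i}-\mS_{j,j}|\leqslant\eps/4$. Assertion (ii)
follows from
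\[
\|\va_{i}-\va_{j}\|^{2}=(q_{i}-q_{j})^{2}+\mS_{i,i}+\mS_{j,j}-2\mS_{i,j}
\leqslant\eps^{2}/16+2\eps+\eps/n.
\]

By (i) and (ii), all the entries of $\mQ$ lie in $[\sqrt{1-2\theta},1]$. For
$l\in[N]$, we get
$c_{l}\geqslant\sqrt{1-2\theta}(A+\alpha_{N})\geqslant\sqrt{1-2\theta}\|\vc\|$,
and so $\acc\geqslant1/(2\theta)$. Since $1-q_{i}\geqslant\theta/2$, we also have
\[
c_{N}-c_{i}\geqslant(1-q_{i})(\alpha_{N}-A)-\eps A/4>0,
\]
which completes (iii).

Finally, $\dist(\vc,\BR\va_{N})^{2}=\sum_{i,j\in[n]}\alpha_{i}\mS_{i,j}\alpha_{j}
\geqslant\theta A^{2}$. For $i\in[n]$, (ii) gives
\begin{equation}\label{eq:TwoAtoms}
\|\vc-\alpha_{N}\va_{N}-A\va_{i}\|\leqslant\sqrt{3\eps}A\leqslant\sqrt{\theta}A/10.
\end{equation}
As $\dist(\alpha_{N}\va_{N},\BR\va_{i})=\alpha_{N}\mS_{i,i}^{1/2}\geqslant2\sqrt{\theta}A$,
this proves (iv).
\end{proof}

\begin{lemma}\label{lem:Invariant}
Consider an instance in $\CU_{\theta,\eps}$. Let $\vx$ be such that $r_{N}=0$
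and $u_{j}=\alpha_{j}-x_{j}>0$, $j\in[n]$; set $U=u_{1}+\cdots+u_{n}$. Then
$\theta U^{2}\leqslant D(\vx)\leqslant2\theta U^{2}$. Moreover, two iterations
of the CD for $D$ lead to a point verifying the same hypotheses, and multiply
$U$ by at most $1-\theta$.
\end{lemma}

\begin{proof}
As $r_{N}=0$, we have $(r_{j})_{j\in[n]}=\mS\vu$ and $D(\vx)=\vu^{T}\mS\vu$.
The bounds on $D(\vx)$ follow, and
\[
|r_{j}-\theta U-\eps u_{j}|\leqslant\eps U/(4n),\quad j\in[n].
\]
These residuals are positive, and the rule selects the largest, say $r_{i}$.
Some $u_{j}$ is at least $U/n$. Comparing $r_{i}$ with the corresponding
$r_{j}$, we obtain $r_{i}\geqslant\theta U$ and $u_{i}\geqslant U/(2n)$. The
step size is $r_{i}$, and
\[
\theta U\leqslant r_{i}<2\theta U\leqslant U/(2n)\leqslant u_{i}.
\]
Hence $\vu$ remains positive, and $U$ decreases by at least $\theta U$.

After this step, the $j$-th residual, $j\in[n]$, is
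$(r_{j}-r_{i})+(1-\mQ_{i,j})r_{i}$. Its absolute value is at most
$\frac54\eps U+\frac38\eps U<\theta U/2$. The $N$-th residual has absolute
value $q_{i}r_{i}\geqslant\theta U/2$. The second iteration therefore selects
$N$; it restores $r_{N}=0$ and leaves $\vu$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Greedy}]
By Lemma~\ref{lem:Geometry}-(iii), both descents first select $N$.
Lemma~\ref{lem:Invariant} then applies, initially with $U=A$. It gives
$D_{2m+1}\leqslant2(1-\theta)^{2m}D_{1}$, $m\geqslant0$, and the bound on
$D_{k}$ follows by monotonicity.

The second iteration of the CD for $R$ selects some $i\in[n]$, and projects
$\vc$ onto $\vspan\{\va_{i},\va_{N}\}$. From \eqref{eq:TwoAtoms}, and from
$\mS\succeq\frac34\eps\mI$ and $n\geqslant2$, we get
\[
\tfrac34\eps\min_{j\in[n]}\alpha_{j}^{2}\leqslant R_{2}\leqslant3\eps A^{2}.
\]
Let $\vr=\vc-\vh$ be the residual after $k\geqslant2$ iterations, and set
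$\eta=(3\eps R_{k})^{1/2}$. By Lemma~\ref{lem:Geometry}-(ii),
$|r_{j}-r_{l}|\leqslant\eta$ for $j$ and $l\in[n]$. Since $\vr\perp\vh$,
\[
0\leqslant\sum_{j\in[N]}\alpha_{j}r_{j}=\langle\vc,\vr\rangle=R_{k}\leqslant A\eta.
\]
The entry of $\vr$ at the last selected coordinate vanishes. If this
coordinate is in $[n]$, then $|r_{j}|\leqslant\eta$, $j\in[n]$, and
$\alpha_{N}|r_{N}|\leqslant2A\eta$. If it is $N$, then a weighted mean of
$r_{1},\ldots,r_{n}$ lies in $[0,\eta]$. In both cases,
$|r_{j}|\leqslant2\eta$ for all $j\in[N]$.

We also have $\|\vh\|\leqslant\|\vc\|\leqslant4A$. As
$\|\vr\|\leqslant\sqrt{\theta}A/10$, Lemma~\ref{lem:Geometry}-(iv) gives
$\dist(\vh,\BR\va_{j})\geqslant0.9\sqrt{\theta}A$. Whichever coordinate is
selected next, \eqref{eq:Gain} yields
\[
R_{k}-R_{k+1}\leqslant12\eps R_{k}\,\frac{16}{0.81\,\theta}
\leqslant\frac{240\,\eps}{\theta}R_{k},
\]
which proves the bound on $R_{k}$. Thus $1-\varrho_{D}^{N}\geqslant\theta$ and
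$1-\varrho_{R}^{N}\leqslant240N\eps/\theta$, and we conclude by letting
$\eps\to0$.
\end{proof}

The CD for $D$ approaches the sum of the first $n$ entries of $\val$ through
many moderate steps. Each step goes to a coordinate that lags behind, so the
ill-conditioned directions are corrected at no extra cost. The CD for $R$
nearly attains this sum in one step, on one coordinate. What remains of the
error then lies in the ill-conditioned directions.

\begin{example}\label{ex:Three}
For $0<\eps\leqslant1/2400$ and $q=(7/8-\eps)^{1/2}$, consider
\[
\mQ=\begin{pmatrix}1&1-\eps&q\\1-\eps&1&q\\q&q&1\end{pmatrix}
\quad\text{and}\quad\val=(1,1,5)^{T}.
\]
This is a Gaussian kernel matrix on the vertices of a thin isosceles triangle,
and Theorem~\ref{thm:Greedy} applies with $\theta=1/8$. The level $\eps/2$ is
reached after $O(\log(1/\eps))$ iterations for $D$, and after no fewer than
$1/(5760\eps)$ iterations for $R$. For $\eps=10^{-10}$, the bounds give at
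most $180$ iterations against more than $1.7$ million, although
$\acc\geqslant4$. The dimension is minimal, since for $N=2$ the CD for $R$
terminates in two iterations.
\end{example}

\begin{remark}[Finite accuracy]
The separation in Example~\ref{ex:Three} is the largest possible, up to a
logarithmic factor. This follows from the argument of Barron, Cohen, Dahmen
and DeVore \cite{BCDD}. Assume a unit diagonal, and let $\vy$ be the $k$-th
iterate for $D$, so that $\|\vy\|_{\ell^{1}}^{2}\leqslant kD_{0}$. The $m$-th
residual $\vr$ for $R$ verifies
\[
\|\vy\|_{\ell^{1}}\max_{i}|r_{i}|\geqslant\langle\vr,\mQ\vy\rangle
\geqslant R_{m}-(R_{m}D_{k})^{1/2}\geqslant(R_{m}-D_{k})/2.
\]
While positive, $\Delta_{m}=R_{m}-D_{k}$ therefore verifies
$\Delta_{m+1}\leqslant\Delta_{m}-\Delta_{m}^{2}/(4kD_{0})$, and so
$R_{m}\leqslant D_{k}+4kD_{0}/m$. If the CD for $D$ reaches $\eps D_{0}$ in $k$
iterations, then the CD for $R$ reaches $2\eps D_{0}$ in
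$\lceil4k/\eps\rceil$ iterations.
\fin
\end{remark}

\section{Slowdown under periodic rules}
\label{sec:Periodic}
In this section, $\mQ$ is positive-definite. We set $T=P_{N}\cdots P_{1}$. One
period of the CD for $D$ applies $T$ to the residual under the cyclic rule,
and $T^{*}T$ under the symmetric rule. Therefore,
\begin{equation}\label{eq:PlainRates}
\varrho_{D}^{N}\leqslant\spr(T)^{2}\ \text{ (cyclic)},\qquad
\varrho_{D}^{N}\leqslant\|T\|^{2}\ \text{ (symmetric)}.
\end{equation}
Equality holds for all $\vc$ outside a proper subspace, and hence for almost
every instance.

\subsection{Preliminaries: plain and rescaled sweeps}
Let $\mL(\mA)$ be the lower-triangular part of a matrix $\mA$, diagonal
included. Consider non-zero vectors $\vv_{1},\ldots,\vv_{N}$ with Gram matrix
$\mA$. By forward substitution, projecting $\vr$ onto
$\vv_{1}^{\perp},\ldots,\vv_{N}^{\perp}$ in turn gives
\begin{equation}\label{eq:Sweep}
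\vr-\sum_{i}t_{i}\vv_{i},\quad\text{with }
\mL(\mA)\vt=(\langle\vv_{i},\vr\rangle)_{i\in[N]},
\end{equation}
and lowers the squared norm by $\sum_{i}\mA_{i,i}t_{i}^{2}$. For
$\vv_{i}=\va_{i}$, we recover a standard case of the identity of Xu and
Zikatanov \cite{XZ}:
\begin{equation}\label{eq:XZ}
\frac{1}{1-\|T\|^{2}}
=\max_{\vt\neq0}\frac{\vt^{T}\mL(\mQ)^{T}\mQ^{-1}\mL(\mQ)\vt}{\sum_{i}\mQ_{i,i}t_{i}^{2}}.
\end{equation}

Both upper bounds on $\Slow_{N}$ come from the next lemma, which is
non-asymptotic.

\begin{lemma}\label{lem:SweepGain}
Assume that $\mQ$ has unit diagonal and smallest eigenvalue $\lambda$. A sweep
of the CD for $R$, in the order $1,\ldots,N$ or $N,\ldots,1$, multiplies
$\|\vr\|^{2}$ by at most
\[
1-\max\Big\{\frac{1-\|T\|^{2}}{N},\ \frac{2\lambda}{N(N+1)}\Big\}.
\]
\end{lemma}

\begin{proof}
As $\|T^{*}\|=\|T\|$, it suffices to treat the first order. Write the initial
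residual as $\vr=\sum_{i}u_{i}\va_{i}$, and set
$\vs_{j}=\sum_{i\geqslant j}u_{i}\va_{i}$. Let $\vd_{j}$ be the vector
subtracted from the residual at step $j$. By \eqref{eq:Updates}, the total
decrease is $\Delta=\sum_{j}\|\vd_{j}\|^{2}$, and
$\vr-\vd_{1}-\cdots-\vd_{i}$ is orthogonal to $\va_{i}$. Hence
\begin{equation}\label{eq:Abel}
\|\vr\|^{2}=\sum_{i}u_{i}\sum_{j\leqslant i}\langle\va_{i},\vd_{j}\rangle
=\sum_{j}\langle\vs_{j},\vd_{j}\rangle
\leqslant\Delta^{1/2}\Big(\sum_{j}\|\vs_{j}\|^{2}\Big)^{1/2}.
\end{equation}
We bound $\|\vs_{j}\|$ in two ways. First,
\[
\|\vs_{j}\|^{2}\leqslant(N-j+1)\|\vu\|_{\ell^{2}}^{2}\leqslant(N-j+1)\|\vr\|^{2}/\lambda.
\]
Second,
$\|\vs_{i}\|^{2}-\|\vs_{i+1}\|^{2}=2u_{i}\langle\vs_{i},\va_{i}\rangle-u_{i}^{2}
\leqslant\langle\vs_{i},\va_{i}\rangle^{2}$, so that
\[
\|\vs_{j}\|^{2}\leqslant\sum_{i}\langle\vs_{i},\va_{i}\rangle^{2}
=\|\mL(\mQ)^{T}\vu\|_{\ell^{2}}^{2}\leqslant\frac{\|\vr\|^{2}}{1-\|T\|^{2}}.
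\]
The last step uses that \eqref{eq:XZ} is the squared spectral norm of
$\mL(\mQ)^{T}\mQ^{-1/2}$. Inserting these bounds into \eqref{eq:Abel} gives
the result.
\end{proof}

Near the solution, a sweep for $R$ is close to
$\tT=P_{N}(\vc)\cdots P_{1}(\vc)$, provided that no $\va_{i}$ is collinear
with $\vc$. The projections of the $\va_{i}$ onto $\vc^{\perp}$ are the
columns of
\[
\tQ=\mQ-\vc\vc^{T}/\|\vc\|^{2},
\]
and $\tQ$ is also their Gram matrix. On $\vc^{\perp}$, the operator $\tT$ is
thus given by \eqref{eq:Sweep}, with $\mA=\tQ$ and
$\langle\vv_{i},\vr\rangle=r_{i}$. The matrix $\tQ$ is half the Hessian of $R$
at $\val$ (see \cite[Remark~3.1]{ZHG}), and it also underlies the analysis of
\cite{CLS}.

For the lower bounds, we need the slowest mode of $\tT$ to be excited from the
origin. The following lemma, proved in Appendix~\ref{sec:App}, takes care of
this.

\begin{lemma}\label{lem:Transfer}
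Consider an instance with $\vc=\va_{1}+\beta\va_{2}$, $\beta\neq0$ and
$c_{1}\neq0$. Then
\[
\Slow_{N}\geqslant\frac{1-\spr(T)^{2}}{1-\spr(\tT)^{2}}\ \text{ (cyclic)},\qquad
\Slow_{N}\geqslant\frac{1-\|T\|^{2}}{1-\|\tT\|^{2}}\ \text{ (symmetric)}.
\]
\end{lemma}

We apply it to the following family. Split $[N]$ into two \emph{classes}, the
first containing $1$ and the second containing $2$. Let $[\mQ_{0}]_{i,j}$ be
$1$ if $i$ and $j$ are in the same class, and $0$ otherwise. For a matrix
$\mF$ with $\mQ_{0}\mF=0$, and for $\beta$ and $\delta>0$, set
\begin{equation}\label{eq:Family}
\mQ=\mQ_{0}+\delta(\mF\mF^{T}+\sqrt{\delta}\,\mI)^{-1},\qquad
\val=\ve_{1}+\beta\ve_{2}.
\end{equation}
Treating the range and the kernel of $\mQ_{0}$ separately, we see that as
$\delta\to0$,
\begin{equation}\label{eq:Limits}
\mQ\to\mQ_{0},\qquad\delta\mQ^{-1}\to\mF\mF^{T},\qquad
\tQ\to\vsi\vsi^{T},\qquad c_{1}\to1.
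\end{equation}
Here $\sigma_{i}=\beta/\sqrt{1+\beta^{2}}$ on the first class, and
$\sigma_{i}=-1/\sqrt{1+\beta^{2}}$ on the second. In the limit, the classes do
not interact in the CD for $D$, but rescaling merges them into one family of
collinear vectors. Nearly collinear families are known to be hard for cyclic
CD (see \cite{SunYe,LeeWright}).

\subsection{The symmetric rule}

\begin{theorem}\label{thm:Sym}
For the symmetric rule and $N\geqslant3$, we have
$N-2\leqslant\Slow_{N}\leqslant N$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:SweepGain} gives $1-\varrho_{R}^{N}\geqslant(1-\|T\|^{2})/N$.
The upper bound then follows from the equality case of \eqref{eq:PlainRates}.

For the lower bound, use \eqref{eq:Family} with first class $\{1,N\}$ and with
the single column $\mF=\ve_{1}-\ve_{N}$. We have
$\mL(\mQ_{0})^{T}\mF=-\ve_{N}$, so \eqref{eq:XZ} and \eqref{eq:Limits} give
$(1-\|T\|^{2})/\delta\to1$.

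Set $t_{1}=t_{2}=0$ and $t_{i}=1/\sigma_{i}$, $i\geqslant3$, and let
$\vr=\mL(\tQ)\vt$. Then $r_{1}=r_{2}=0$, so that $\vr\perp\vc$, and
$r_{N}\to(N-2)\sigma_{N}$. From \eqref{eq:Sweep} and \eqref{eq:Limits},
\[
\|\vr\|^{2}-\|\tT\vr\|^{2}=\sum_{i}\tQ_{i,i}t_{i}^{2}\to N-2
\quad\text{and}\quad
\delta\|\vr\|^{2}\to(N-2)^{2}\sigma_{N}^{2}.
\]
Hence $\limsup_{\delta\to0}(1-\|\tT\|^{2})/\delta\leqslant1/((N-2)\sigma_{N}^{2})$.
Lemma~\ref{lem:Transfer} gives $\Slow_{N}\geqslant(N-2)\beta^{2}/(1+\beta^{2})$,
and we let $\beta\to\infty$.
\end{proof}

\subsection{The cyclic rule}
Under the cyclic rule, $1-\spr(T)$ can be much larger than $1-\|T\|$.
Rescaling can remove this advantage as well.

\begin{theorem}\label{thm:Cyclic}
For the cyclic rule and $N\geqslant10$, with $n=\lfloor(N-2)/8\rfloor$, we have
\[
\tfrac14n^{2}(n+1)\leqslant\Slow_{N}\leqslant2N^{2}(N+1).
\]
\end{theorem}

We study the eigenvalues of the sweeps through their Cayley transforms. For a
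symmetric matrix $\mA$, set $\mM(\mA)=2\mL(\mA)-\mA$; the symmetric part of
$\mM(\mA)$ is the diagonal part of $\mA$. For complex $w\neq-1$, set
\[
z(w)=\frac{w-1}{w+1}\quad\text{and}\quad
\gamma(w)=1-|z(w)|^{2}=\frac{4\re w}{|1+w|^{2}}.
\]

\begin{lemma}\label{lem:Cayley}
The following assertions hold.
\begin{enumerate}
\item[(i)] The eigenvalues of $T$ are the numbers $z(w)$, with $w$ an
eigenvalue of $\mQ^{-1}\mM(\mQ)$. Every such $w$ verifies
$\re w\geqslant\max\{1,|w|\}/N$.
\item[(ii)] Assume that $\tQ$ has positive diagonal. Set $\tM=\mM(\tQ)$ and
$\mK=\tM-\tM\val\val^{T}\tM/(\val^{T}\tM\val)$. If $w\neq0$ is an eigenvalue
of $\mQ^{-1}\mK$, then $z(w)$ is an eigenvalue of $\tT$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Sweep}, $T=\mI-\mQ\mL(\mQ)^{-1}$, which is similar to
$\mI-2(\mI+\mQ^{-1}\mM(\mQ))^{-1}$. Suppose that $\mM(\mQ)\vu=w\mQ\vu$, with
$\vu\neq0$, and let $m=\sum_{i}\mQ_{i,i}|u_{i}|^{2}$. We have
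$\re(\vu^{*}\mM(\mQ)\vu)=m$. Both $\vu^{*}\mQ\vu$ and $|\vu^{*}\mM(\mQ)\vu|$
are at most $Nm$, because $\mQ_{i,j}^{2}\leqslant\mQ_{i,i}\mQ_{j,j}$. This
proves (i).

For (ii), note that $\val^{T}\tM\val=\sum_{i}\tQ_{i,i}\alpha_{i}^{2}>0$. Let
$\mK\vu=w\mQ\vu$, with $\vu\neq0$, and set $\vr=\mQ\vu$. As $\val^{T}\mK=0$,
we have $\vc^{T}\vu=0$; hence $\vr\perp\vc$ and $\vr=\tQ\vu$. The vector
\[
\vv=\vu-\val(\val^{T}\tM\vu)/(\val^{T}\tM\val)
\]
verifies $\tQ\vv=\vr$ and $\tM\vv=w\vr$. Thus $2\mL(\tQ)\vv=(1+w)\vr$, which
forces $w\neq-1$. In \eqref{eq:Sweep} we get $\vt=2\vv/(1+w)$, and so
$\tT\vr=\vr-\tQ\vt=z(w)\vr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Cyclic}]
\emph{Upper bound.} Assume a unit diagonal. Then
$\tr(\mQ^{-1}\mM(\mQ))=\tr\mQ^{-1}\geqslant1/\lambda$, so some $w$ in
Lemma~\ref{lem:Cayley}-(i) has $\re w\geqslant1/(N\lambda)$. For almost every
instance, we obtain
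\[
1-\varrho_{D}^{N}\leqslant\gamma(w)\leqslant4/\re w\leqslant4N\lambda.
\]
Lemma~\ref{lem:SweepGain} gives $1-\varrho_{R}^{N}\geqslant2\lambda/(N(N+1))$,
and the bound follows.

\emph{Construction.} After the coordinates $1$ and $2$, place eight consecutive
segments of length $n$; write $\ve_{m,k}=\ve_{2+(m-1)n+k}$, $m\in[8]$ and
$k\in[n]$. The first class consists of $1$ and of the odd segments. We use
\eqref{eq:Family} with $\beta=1$ and
$\mF=(\vf_{1},\ldots,\vf_{n},\vg_{1},\ldots,\vg_{n})$, where
\begin{align*}
\vf_{k}&=n^{-1/2}\sum_{j\in[n]}(\ve_{1,j}-\ve_{3,j})+\ve_{5,k}-\ve_{7,k},\\
\vg_{k}&=n^{-1/2}\sum_{j\in[n]}(\ve_{2,j}-\ve_{4,j})+\ve_{6,k}-\ve_{8,k}.
\end{align*}
Each column has zero sum and is supported in one class, so that $\mQ_{0}\mF=0$.

Let $\mZ_{i,j}=\sign(i-j)$, so that $\mM(\mJ)=\mI+\mZ$. We use two facts.
First, $\vu^{T}\mZ\vv=0$ if $\vu$ has zero sum and its support precedes that
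of $\vv$. Second,
\[
(\ve_{i_{1}}-\ve_{i_{3}})^{T}\mZ(\ve_{i_{2}}-\ve_{i_{4}})=-2
\quad\text{if }i_{1}<i_{2}<i_{3}<i_{4}.
\]
With the skew-symmetry of $\mZ$, they give
\[
\vf_{k}^{T}\mZ\vf_{l}=\vg_{k}^{T}\mZ\vg_{l}=2\sign(k-l)
\quad\text{and}\quad\vf_{k}^{T}\mZ\vg_{l}=-2(n+1).
\]
In addition, $\vf_{k}^{T}\vg_{l}=0$, while
$\vf_{k}^{T}\vf_{l}=\vg_{k}^{T}\vg_{l}$ equals $4$ if $k=l$ and $2$ otherwise.
The matrix $\mM(\mQ_{0})$ agrees with $\mI+\mZ$ within each class and vanishes
across classes. The matrix $\mM(\vsi\vsi^{T})$ agrees with $(\mI+\mZ)/2$ within
each class and with $-\mZ/2$ across classes. With $\mJ$ now of order $n$, we get
\begin{align}
\mF^{T}\mM(\mQ_{0})\mF&=\begin{pmatrix}4\mL(\mJ)&0\\0&4\mL(\mJ)\end{pmatrix},\label{eq:BlockD}\\
\mF^{T}\mM(\vsi\vsi^{T})\mF&=\begin{pmatrix}2\mL(\mJ)&(n+1)\mJ\\-(n+1)\mJ&2\mL(\mJ)\end{pmatrix}.\label{eq:BlockR}
\end{align}

\emph{Rate for $D$.} By \eqref{eq:Limits},
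$\delta\mQ^{-1}\mM(\mQ)\to\mF\mF^{T}\mM(\mQ_{0})$, and by \eqref{eq:BlockD}
the eigenvalues of the limit are $0$ and $4$. For $w$ as in
Lemma~\ref{lem:Cayley}-(i),
\[
\frac{\delta}{\gamma(w)}\leqslant\frac{\delta(N+2)}{4}+\frac{|\delta w|^{2}}{4\re(\delta w)}.
\]
The last term tends to $1$ when $\delta w\to4$. It is always at most
$N|\delta w|/4$, so it tends to $0$ when $\delta w\to0$. Therefore
\begin{equation}\label{eq:GapD}
\liminf_{\delta\to0}\,(1-\spr(T)^{2})/\delta\geqslant1.
\end{equation}

\emph{Rate for $R$.} The first two rows of $\mF$ vanish and $\vsi^{T}\mF=0$,
so $\val^{T}\mM(\vsi\vsi^{T})\mF=0$. Also, $\val^{T}\mM(\vsi\vsi^{T})\val=1$.
The matrix $\mK$ thus has a limit $\mK_{0}$, and $\mF^{T}\mK_{0}\mF$ is the
matrix \eqref{eq:BlockR}. Every non-zero eigenvalue $\omega$ of
\eqref{eq:BlockR} is then an eigenvalue of
$\mF\mF^{T}\mK_{0}=\lim\delta\mQ^{-1}\mK$. By Lemma~\ref{lem:Cayley}-(ii),
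\begin{equation}\label{eq:GapR}
\limsup_{\delta\to0}\,(1-\spr(\tT)^{2})/\delta\leqslant4\re(1/\omega).
\end{equation}

Let $\xi$ be the principal $n$-th root of $1-2\ii/(n+1)$, and set
$v_{k}=\xi^{k-1}$, $k\in[n]$. Summing the geometric series, we find
\[
\big[2\mL(\mJ)\vv+\ii(n+1)\mJ\vv\big]_{k}
=\frac{2(\xi^{k}-1)+2}{\xi-1}=\frac{2\xi}{\xi-1}v_{k}.
\]
Hence $(\vv,\ii\vv)$ is an eigenvector of \eqref{eq:BlockR}, with
$1/\omega=(1-\xi^{-1})/2$. We have $\xi^{-1}=\exp(-s+\ii t)$, where
\[
0<s=\frac{1}{2n}\log\Big(1+\frac{4}{(n+1)^{2}}\Big)\leqslant\frac{2}{n(n+1)^{2}}
\quad\text{and}\quad0<t\leqslant\frac{2}{n(n+1)}.
\]
It follows that $4\re(1/\omega)\leqslant2s+t^{2}\leqslant4/(n^{2}(n+1))$. We
conclude from \eqref{eq:GapD}, \eqref{eq:GapR} and Lemma~\ref{lem:Transfer}.
\end{proof}

\section{Acceleration under randomised rules}
\label{sec:Random}
We now allow $\mQ$ to be singular. Call a subspace of $\CH$ \emph{invariant}
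if it is stable under every $P_{i}$. As $\vu-P_{i}\vu$ is a non-zero multiple
of $\va_{i}$ when $u_{i}\neq0$, each $\va_{i}$ either belongs to an invariant
subspace or is orthogonal to it. In particular, if $\mQ$ is \emph{irreducible}
(the graph of its non-zero entries is connected), then $\{0\}$ and $\CH$ are
the only invariant subspaces.

Let $\CK$ be the smallest invariant subspace containing $\vc$. The residuals
of both descents remain in $\CK$. We introduce the \emph{stalling probability}
\[
\pi=\max_{\vu\in\CK\setminus\{0\}}\ \sum_{i:\,u_{i}=0}p_{i}<1.
\]
For an irreducible positive-definite matrix, $\pi=1-\min_{i}p_{i}$.

\begin{theorem}\label{thm:Random}
For every instance and every randomised rule,
\[
\varrho_{R}\leqslant
\max\Big\{\pi,\ 1-\frac{\acc^{2}}{2\acc-1}(1-\varrho_{D})\Big\}
\leqslant\varrho_{D}.
\]
If $\mQ$ is irreducible, then $\varrho_{R}<\varrho_{D}$.
\end{theorem}

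We use the second-moment operator employed by Agaskar, Wang and Lu \cite{AWL}
for the randomised Kaczmarz method. Assume a unit diagonal. For self-adjoint
operators $X$ on $\CK$, with Frobenius norm $\|X\|_{F}$, set
\[
\CT(X)=\sum_{i}p_{i}P_{i}XP_{i}\quad\text{and}\quad
\phi=\max_{\|X\|_{F}=1}\sum_{i}p_{i}\|P_{i}XP_{i}\|_{F}^{2}.
\]
The map $\CT$ is self-adjoint and positive-semidefinite, with largest
eigenvalue $\phi$. Every maximiser thus verifies $\CT(X)=\phi X$. Some
maximiser is positive-semidefinite: replacing $X=X_{+}-X_{-}$ by $X_{+}+X_{-}$
preserves the norm, and adds $4\tr(\CT(X_{+})X_{-})\geqslant0$ to the
objective. For $\vu\in\CK$ and $d=\dim\CK$, we have
\begin{equation}\label{eq:Moment}
\BE\|P_{i_{k}}\cdots P_{i_{1}}\vu\|^{2}=\langle\vu,\CT^{k}(I)\vu\rangle
\leqslant\sqrt{d}\,\phi^{k}\|\vu\|^{2}.
\end{equation}

Set $\tP_{i}=P_{i}(\vc)$ if $\va_{i}$ is not collinear with $\vc$, and
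$\tP_{i}=0$ otherwise. The same statements hold for these projections, and we
denote the corresponding maximum by $\tilde\phi$.

\begin{lemma}\label{lem:Compare}
We have $\pi\leqslant\phi=\varrho_{D}$, and $\pi<\phi$ if $\mQ$ is
irreducible. If $\tilde\phi>0$, then
\[
1-\tilde\phi>\frac{\acc^{2}}{2\acc-1}(1-\phi).
\]
\end{lemma}

\begin{proof}
Let $X\succeq0$ be a maximiser for $\phi$. If $X\vu=0$, then
$\sum_{i}p_{i}\langle P_{i}\vu,XP_{i}\vu\rangle=0$, so the kernel of $X$ is
invariant. By the minimality of $\CK$,
\begin{equation}\label{eq:SeesC}
X\vc\neq0\quad\text{for every maximiser $X\succeq0$ for $\phi$.}
\end{equation}
As $X\preceq I$, we get
$\BE D_{k}\geqslant\langle\vc,\CT^{k}(X)\vc\rangle=\phi^{k}\langle\vc,X\vc\rangle$.
With \eqref{eq:Moment}, this gives $\varrho_{D}=\phi$.

Let $\vu$ be a unit vector attaining $\pi$. At the projection onto $\BR\vu$,
the objective equals $\sum_{i}p_{i}\|P_{i}\vu\|^{4}\geqslant\pi$, so
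$\pi\leqslant\phi$. In case of equality, this projection is a maximiser and
its kernel is invariant. That is impossible if $\mQ$ is irreducible, since
then $\dim\CK=\dim\CH\geqslant2$.

Now assume that $\tilde\phi>0$, and let $Y\succeq0$ be a maximiser for
$\tilde\phi$, extended by zero on $\CK^{\perp}$. The eigenvalue equation and
$\tP_{i}\vc=0$ give $Y\vc=0$. Set
\[
\ell_{i}=1-\|P_{i}YP_{i}\|_{F}^{2}=2\|Y\va_{i}\|^{2}-\langle\va_{i},Y\va_{i}\rangle^{2}
\quad\text{and}\quad
\tilde\ell_{i}=1-\|\tP_{i}Y\tP_{i}\|_{F}^{2}\geqslant0.
\]
The projection of $\va_{i}$ onto $\vc^{\perp}$ has squared norm
$\tau_{i}\leqslant1/\acc$. If $\tau_{i}=0$, then $\ell_{i}=0$. Otherwise, write
this projection as $\sqrt{\tau_{i}}\,\vb$, and set $x=\|Y\vb\|^{2}$ and
$y=\langle\vb,Y\vb\rangle^{2}\leqslant x$. As $Y\vc=0$, we have
$\ell_{i}=2\tau_{i}x-\tau_{i}^{2}y$ and $\tilde\ell_{i}=2x-y$, so that
\[
(2\tau_{i}-\tau_{i}^{2})\tilde\ell_{i}-\ell_{i}=2\tau_{i}(1-\tau_{i})(x-y)\geqslant0.
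\]
In both cases, $\ell_{i}\leqslant\tilde\ell_{i}(2\acc-1)/\acc^{2}$. By
\eqref{eq:SeesC}, $Y$ is not a maximiser for $\phi$. Therefore
\[
1-\phi<\sum_{i}p_{i}\ell_{i}\leqslant\frac{2\acc-1}{\acc^{2}}(1-\tilde\phi).\qedhere
\]
\end{proof}

Linearisation alone does not bound $\varrho_{R}$, because the expectation also
counts the rare runs that stay far from the solution. The next lemma controls
these runs.

\begin{lemma}\label{lem:Global}
We have $\varrho_{R}\leqslant\max\{\pi,\tilde\phi\}$.
\end{lemma}

\begin{proof}
It suffices to show that $\varrho_{R}\leqslant\psi$ whenever
$\max\{\pi,\tilde\phi\}<\psi<1$. Choose $L$ with
$\sqrt{d}\,\tilde\phi^{L}<\psi^{L}$. If $\va_{i}$ is collinear with $\vc$, a
step along $i$ annihilates the residual. Otherwise, $P_{i}(\vh)\to\tP_{i}$ as
$\vh\to\vc$. There are finitely many sequences of $L$ coordinates, and $R_{k}$
is non-increasing. By \eqref{eq:Updates} and the analogue of
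\eqref{eq:Moment}, there is thus $\eps>0$ such that
\[
\BE[R_{k+L}\mid\mathcal{F}_{k}]\leqslant\psi^{L}R_{k}
\quad\text{on }\{R_{k}\leqslant\eps\},
\]
where $\mathcal{F}_{k}$ is generated by the first $k$ draws. On this event, we
get $\BE[R_{k+m}\mid\mathcal{F}_{k}]\leqslant\eps\psi^{m-L}$ for all
$m\geqslant0$.

Let $\nu=\min\{k:R_{k}\leqslant\eps\}$. If $J\subseteq[N]$ has probability
larger than $\pi$, no non-zero vector of $\CK$ vanishes on $J$. By compactness,
there is $\zeta\in(0,1)$ such that
$\max_{i\in J}u_{i}^{2}\geqslant\zeta\|\vu\|^{2}$ for all such $J$ and all
$\vu\in\CK$. Call a step \emph{poor} if the selected coordinate verifies
$r_{i}^{2}<\zeta\|\vr\|^{2}$. Given the past, a step is then poor with
probability at most $\pi$. Any other step multiplies $\|\vr\|^{2}$ by at most
$1-\zeta$.

On $\{\nu>k\}$, all but at most $m_{0}$ of the first $k$ steps are therefore
poor, with $m_{0}$ independent of $k$. A union bound over the positions of the
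exceptions gives, for $k\geqslant m_{0}$,
\[
\BP(\nu>k)\leqslant\binom{k}{m_{0}}\pi^{k-m_{0}}=O(\psi^{k}).
\]
We conclude that
\[
\BE R_{k}\leqslant R_{0}\BP(\nu>k)+\sum_{j=0}^{k}\BP(\nu=j)\,\eps\psi^{k-j-L}
=O(k\psi^{k}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Random}]
We have $\acc^{2}\geqslant2\acc-1$. If $\tilde\phi>0$, all the assertions
follow by combining Lemmas~\ref{lem:Compare} and \ref{lem:Global}. If
$\tilde\phi=0$, then $\varrho_{R}\leqslant\pi$, and the first part of
Lemma~\ref{lem:Compare} suffices.
\end{proof}

\begin{remark}[Role of $\pi$]\label{rem:Pi}
The term $\pi$ cannot be removed. Suppose that $\mQ$ is positive-definite and
that $\val$ has no zero entry. As long as coordinate $i$ has not been drawn,
$x_{i}=0$ and $R_{k}$ is bounded away from zero. Hence
$\varrho_{R}\geqslant1-\min_{i}p_{i}$. Theorem~\ref{thm:Random} states that,
unless this barrier is reached, rescaling multiplies $1-\varrho_{D}$ by at
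least $\acc^{2}/(2\acc-1)\geqslant\max\{1,\acc/2\}$.
\fin
\end{remark}

\begin{corollary}\label{cor:Random}
For the uniformly randomised rule and $N\geqslant2$, we have $\Slow_{N}=1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:Random} gives $\slow\leqslant1$. For $\mQ=\mI$, consider
$\CT$ on all symmetric matrices. It multiplies the diagonal entries by $1-1/N$
and the other entries by $1-2/N$. By continuity of its largest eigenvalue,
$\varrho_{D}\leqslant1-1/N+o(1)$ as $\mQ\to\mI$, uniformly in $\vc$.
Remark~\ref{rem:Pi} gives $\varrho_{R}\geqslant1-1/N$ when $\val$ has no zero
entry. Thus $\slow$ is arbitrarily close to $1$ on open sets.
\end{proof}

\section{Discussion}
\label{sec:Discussion}
A rescaled step is never worse than a plain step from the same point. Among
the four rules considered, only the randomised one always carries this
advantage over to the asymptotic rate. Periodic rules can lose a factor that
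is polynomial in the dimension. Gradient-based rules can lose an unbounded
factor with three variables, even when the acceleration term is large.

The unfavourable instances have nearly collinear columns. They form open sets,
but we do not claim that they are typical, and they are compatible with the
gains observed in \cite{ZHG}. The constants in Theorem~\ref{thm:Cyclic} do not
match, and Theorem~\ref{thm:Random} concerns mean-square rates rather than
almost-sure rates. We have not determined the worst slowdown for randomly
permuted sweeps, nor for the variant in which the rescaling follows a plain
step (see \cite[Remark~4.4]{ZHG}).

\appendix

\section{Proof of Lemma~\ref{lem:Transfer}}
\label{sec:App}
\begin{proof}
We use a standard invariant-cone argument. Denote the given instance by
$(\mQ_{*},\vc_{*})$, and the period of the rule by $\ell\in\{N,2N\}$. Let $G$
be the product of the $P_{i}(\vc_{*})$ over the iterations
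$3,\ldots,\ell+2$, and set $\mu_{*}=\spr(G)$. Cyclic shifts of a product have
the same spectrum. Hence $\mu_{*}=\spr(\tT)$ for the cyclic rule, and
$\mu_{*}=\|\tT\|^{2}$ for the symmetric rule. We have $\mu_{*}<1$, as no
non-zero vector is orthogonal to every $\va_{i}$.

The bounds \eqref{eq:PlainRates} are continuous in $\mQ$, so the result is
immediate if $\mu_{*}=0$. Otherwise, fix $0<\mu<\mu_{*}$. It suffices to find,
in any neighbourhood of $(\mQ_{*},\vc_{*})$, a non-empty open set on which
$\varrho_{R}^{\ell}\geqslant\mu^{2}$.

Split $\BR^{N}=E_{1}\oplus E_{2}$ into $G$-stable subspaces, where $E_{1}$
carries the eigenvalues of modulus $\mu_{*}$ and $E_{2}$ the others. Choose
$\mu_{2}<\mu_{1}$ in $(\mu,\mu_{*})$, with $\mu_{2}$ larger than the spectral
radius on $E_{2}$. There are norms such that $|G\vv|\geqslant\mu_{1}|\vv|$ on
$E_{1}$ and $|G\vv|\leqslant\mu_{2}|\vv|$ on $E_{2}$. Endow $\BR^{N}$ with
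$|\vv_{1}+\vv_{2}|=\max\{|\vv_{1}|,|\vv_{2}|\}$, and consider the open cone
\[
\mathcal{O}=\{\vv_{1}+\vv_{2}:|\vv_{2}|<|\vv_{1}|\}.
\]
Let $\eta=(\mu_{1}-\mu_{2})/3$. Any matrix within $\eta$ of $G$, in the induced
norm, maps $\mathcal{O}$ into itself and multiplies $|\vv_{1}|$ by at least
$\mu_{1}-\eta>\mu$ on $\mathcal{O}$.

As $\mQ_{*}$ is positive-definite and $\beta\neq0$, no $\va_{i}$ is collinear
with $\vc_{*}$. The matrices $P_{i}(\vh)$ are therefore continuous in
$(\mQ,\vh)$ near $(\mQ_{*},\vc_{*})$. Since $R_{k}$ is non-increasing, there
are an open neighbourhood $\mathcal{V}$ of $(\mQ_{*},\vc_{*})$ and $\eps>0$
with the following property. For instances in $\mathcal{V}$ with $R_{2}<\eps$,
each block of iterations $m\ell+3,\ldots,(m+1)\ell+2$, $m\geqslant0$,
multiplies the residual by a matrix within $\eta$ of $G$.

The last factor applied in $G$ is $P_{2}(\vc_{*})$, so
\[
E_{1}\subseteq\{\va_{2},\vc_{*}\}^{\perp}=\{\va_{1},\va_{2}\}^{\perp}.
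\]
Take $\vy\in E_{1}\setminus\{0\}$ so small that $\|\vy\|^{2}<\eps$ and
$(\mQ_{*},\vc_{*}+\vy)\in\mathcal{V}$. Near this instance, $c_{1}\neq0$, so the
first two iterations project $\vc$ onto $\vspan\{\va_{1},\va_{2}\}$. The
resulting residual depends continuously on the instance, and it equals
$\vy\in\mathcal{O}$ at $(\mQ_{*},\vc_{*}+\vy)$. On a neighbourhood of that
instance, the residual thus lies in $\mathcal{O}$ and $R_{2}<\eps$, whence
$\varrho_{R}^{\ell}\geqslant\mu^{2}$. As $\vy$ can be arbitrarily small, the
proof is complete.
\end{proof}

\end{document}
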